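\documentclass[11pt]{amsart}

\usepackage[marginratio=1:1]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\JJ}{\mathbf{J}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\e}{\varepsilon}
\newcommand{\QED}{\hfill $\Box$\medskip}

\title{Optimal pinching for conjugate points of dynamic pairs and sprays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how tightly a curvature operator, not assumed symmetric, has to be pinched in order to force conjugate points. Pinching between $a$ and $b$, where $0<a\le b$, means that the operator lies in the norm ball with diameter $[aI,bI]$, for a parallel metric. Along a trajectory of a regular dynamic pair of odd rank, $a/b\ge1/4$ forces a conjugate point by the time $\pi/\sqrt a$, and $1/4$ is optimal in every odd rank greater than one. For a spray or a torsion-free connection in dimension $n\ge3$ we impose pinching along all geodesics issuing from a point and ask for a conjugate point on at least one of them. The optimal constant is then $1$ for $n=3,7$, it is $1/9$ for $n\equiv2\pmod4$, and it is $1/4$ in all other dimensions.
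\end{abstract}

\maketitle

\section{Introduction}

This paper concerns conjugate points of \emph{dynamic pairs} $(X,\VV)$, which consist of a vector field and a rank $m$ distribution subject to a regularity condition. Second order ODEs, sprays, affine connections and many control-affine systems give rise to such pairs. Their conjugate points are governed by a Jacobi equation $\ddot y+K(t)y=0$ in which the curvature operator $K$ need not be symmetric.

Jakubczyk and Kry\'nski \cite{JK} proved a Bonnet--Myers theorem for pairs with symmetric curvature. They also showed that, in rank two, an arbitrarily small skew-symmetric perturbation of $K=I$ makes conjugate points disappear \cite[Example 5.4]{JK}. We ask how far this example can be carried. Can it be imitated in odd rank, or simultaneously along all geodesics issuing from a point? If not, how large a perturbation is needed?

We measure the perturbation by the condition $\|K-\frac{a+b}2I\|\le\frac{b-a}2$, which for symmetric $K$ is the usual pinching $a\le K\le b$. Along one trajectory of odd rank $m\ge3$, the smallest ratio $a/b$ that forces a conjugate point is $1/4$. Our main result is the answer for the geodesics issuing from a point of an $n$-dimensional spray manifold, $n\ge3$. The smallest ratio that forces a conjugate point on at least one of them is
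\[
1\quad\text{for } n=3,7,\qquad \tfrac19\quad\text{for } n\equiv2\!\!\pmod4,\qquad \tfrac14\quad\text{for all other } n.
\]
Below these ratios we construct complete torsion-free connections on $\R^n$ whose exponential map at the origin is a diffeomorphism. Their curvature is pinched along the whole rays from the origin if $n\not\equiv2\pmod4$, and up to any prescribed finite time if $n\equiv2\pmod4$.

Earlier existence results for non-symmetric $K$ use additional structure. This may be a parallel eigenline, as in \cite{HM} and \cite[Theorem 3.8]{JK}, or a sign or cone condition on the matrix $K$ (see \cite{AL,Smith,Tom}, and \cite{AT} for oscillation criteria). We assume no structure of this kind. Index theories for a single non-selfadjoint system were developed in \cite{BCCJM,PWY}. They relate eigenvalues to conjugate points up to a correction term, or to a degree, and do not give curvature thresholds.

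Several of our tools are classical. The pinching condition is the conic sector condition of control theory \cite{Zames}. The estimate behind the constant $1/4$ is the non-resonance argument of Dolph and Mawhin \cite{Dolph,Mawhin}, and forcing degeneracy by the topology of a parameter space is a familiar idea in bifurcation theory \cite{FP}. The dimensions $3$ and $7$ come from the parallelizable spheres. The constant $1/9$ needs a different argument, which combines an estimate excluding negative Floquet multipliers with the absence of two independent vector fields on $S^{4k+1}$.

Section \ref{s-prelim} contains the definitions. The main Theorems \ref{thm1} and \ref{thm2} are stated in Section \ref{ss-results}, and the rest of Section \ref{s-conj} proves the existence of conjugate points. Section \ref{s-constr} proves that the constants are optimal. Section \ref{s-examples} gives two examples, the second of which shows that bounds on the directional curvature cannot replace our pinching condition.

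\section{Dynamic pairs, sprays and pinched curvature}\label{s-prelim}

\subsection{Dynamic pairs}\label{ss-pairs}
We recall what is needed from \cite{JK13,JK}. A pair $(X,\VV)$ of rank $m$ is \emph{regular} if $X$ has no zeros and $\DD=\VV+[X,\VV]$ has rank $2m$ and satisfies $[X,\DD]\subset\DD$. A regular pair has a covariant derivative $D_X$ on $\VV$ and a curvature operator $K\in\End(\VV)$. Frames and metrics of $\VV$ that are parallel along a trajectory of $X$ are called \emph{normal} and \emph{invariant}, respectively. All our metrics are positive definite.

By \cite[Proposition 3.12]{JK}, $t^*>0$ is a \emph{conjugate time} if and only if the Jacobi equation, which in a normal frame reads
\begin{equation}\label{eq-J}
\ddot y+K(t)y=0,
\end{equation}
has a nontrivial solution with $y(0)=y(t^*)=0$. Every smooth matrix function $K(t)$ occurs in this way, for the pair defined by the system $\ddot x=-K(t)x$ \cite[Section 2.3]{JK}.

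\subsection{Pinching}
Throughout the paper $0<a\le b$, $c=(a+b)/2$ and $r=(b-a)/2$.

\begin{definition}
An endomorphism $K$ of a Euclidean space is \emph{$(a,b)$-pinched} if $\|K-cI\|\le r$ in the operator norm or, equivalently, if
\begin{equation}\label{eq-pinch}
\la Kw-aw,\,bw-Kw\ra\ge0\quad\text{for all } w.
\end{equation}
The curvature of a dynamic pair is $(a,b)$-pinched along a trajectory if this holds at all points of the trajectory for some invariant metric.
\end{definition}

The $(a,b)$-pinched operators form a convex set, which grows with the interval $[a,b]$. Their directional curvatures $\la Kw,w\ra/\la w,w\ra$ lie in $[a,b]$. The change of time $K(t)\mapsto\lambda^2K(\lambda t)$ multiplies $a$ and $b$ by $\lambda^2$, so only the ratio $a/b$ matters.

\subsection{Radial curvature of a spray}\label{ss-sprays}
A spray on a manifold $N$ of dimension $n=m+1$ forms a regular pair with the vertical distribution of $TN\setminus0$. For a torsion-free connection, $D_X$ is the covariant derivative along a geodesic $\gamma$ and $K=R(\cdot,\dot\gamma)\dot\gamma$.

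Fix $p\in N$ and a Euclidean norm on $T_pN$, which serves only to normalize the parameter on geodesics. Let $S^m\subset T_pN$ be the unit sphere and let $\gamma_v$ be the geodesic with initial velocity $v\in S^m$. The field $\dot\gamma_v$ is parallel and lies in the kernel of $K$ \cite[Proposition 1]{HM}. Hence $D_X$ and $K$ descend to $T_{\gamma_v(t)}N/\R\dot\gamma_v(t)$, which parallel transport identifies with $T_pN/\R v=T_vS^m$. We obtain smooth operators
\[
K(v,t)\in\End(T_vS^m),
\]
called the \emph{radial curvature} at $p$. Passing to the quotient does not change conjugate times, because the solutions tangent to $\gamma_v$ are the combinations of $\dot\gamma_v$ and $t\dot\gamma_v$.

We say that the radial curvature is \emph{$(a,b)$-pinched on $[0,T]$} if, for each $v$, the geodesic $\gamma_v$ is defined on $[0,T]$ and some scalar product on $T_vS^m$ makes all $K(v,t)$, $0\le t\le T$, $(a,b)$-pinched. This scalar product may depend on $v$ in an arbitrary way.

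\subsection{Families of Jacobi equations}\label{ss-families}
Let $E$ be a vector bundle over a compact manifold $B$, possibly with boundary. A \emph{family} on $E$ is a bounded field $K(x,t)\in\End(E_x)$, measurable in $t\ge0$, such that in local frames $x\mapsto K(x,\cdot)$ is continuous in the $L^1$ norm on bounded intervals. Define $P(x,t)$ by
\begin{equation}\label{eq-P}
\ddot P+KP=0,\qquad P(x,0)=0,\quad\dot P(x,0)=I.
\end{equation}
Conjugate times are those $t>0$ at which $P$ is singular. The family is \emph{free up to $T$} if no $x$ has a conjugate time in $(0,T]$. For $T=\infty$ we simply call it \emph{free}.

By Gronwall's inequality $P$, $\dot P$ and $P/t$ are continuous in $(x,t)$, with $P/t=I$ at $t=0$. They converge uniformly on $B\times[0,T]$ when $K$ converges boundedly in the norm $\sup_x\|\cdot\|_{L^1[0,T]}$. In particular, being free up to a finite time is an open condition.

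\section{Conjugate points and topological obstructions}\label{s-conj}

\subsection{Conjugate points}\label{ss-results}
We begin with a single trajectory.

\begin{theorem}\label{thm1}
(i) Consider a regular dynamic pair of odd rank and a trajectory defined on $[0,\pi/\sqrt a\,]$ along which the curvature is $(a,b)$-pinched. If $b\le4a$, then there is a conjugate time in $[\pi/\sqrt b,\pi/\sqrt a\,]$.

(ii) Assume that $m\ge3$ is odd and $b>4a$, or that $m$ is even and $b>a$. Then some regular dynamic pair of rank $m$ has a trajectory, defined on $[0,\infty)$, with $(a,b)$-pinched curvature and no conjugate times.
\end{theorem}

To state the main result put, for $n\ge3$,
\[
\nu(n)=\begin{cases}1&\text{if } n=3 \text{ or } n=7,\\ 3&\text{if } n\equiv2\pmod4,\\ 2&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm2}
Let $n\ge3$.

(i) Suppose that the radial curvature at a point of an $n$-dimensional spray manifold is $(a,b)$-pinched on $[0,\pi/\sqrt a\,]$. If $b\le\nu(n)^2a$, then at least one geodesic $\gamma_v$ has a conjugate time in $[\pi/\sqrt b,\pi/\sqrt a\,]$.

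(ii) If $b>\nu(n)^2a$, then for every finite $T$ there is a smooth, geodesically complete, torsion-free connection on $\R^n$ such that $\exp_0$ is a diffeomorphism and the radial curvature at $0$ is $(a,b)$-pinched on $[0,T]$. If $n\not\equiv2\pmod4$, then $[0,T]$ can be replaced by $[0,\infty)$.
\end{theorem}

\begin{remark}
Round spheres show that the interval $[\pi/\sqrt b,\pi/\sqrt a\,]$ cannot be shortened. For $m=1$, and for $n=2$, Sturm's theorem gives statement (i) with no restriction on $b$. For odd $n$ with $b>a$, and for $n\equiv2\pmod4$ with $b>4a$, Theorem \ref{thm1}(ii) shows that pinching along a single geodesic forces nothing. In these cases Theorem \ref{thm2}(i) is a property of the whole sphere of directions.
\end{remark}

\subsection{Two obstructions}
The analytic input is the following lemma.

\begin{lemma}\label{lem-nonres}
Let $a=1$ and let $y$ solve \eqref{eq-J} on $[0,\pi]$, where $\|K(t)-cI\|\le r'<r$. Then $y\equiv0$ in each of the following cases:

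(i) $b=4$ and $y(0)=y(\pi)=0$;

(ii) $b=9$ and $y(\pi)=-\lambda y(0)$, $\dot y(\pi)=-\lambda\dot y(0)$ for some $\lambda>0$.
\end{lemma}

\paragraph{\bf Proof.}
We have $|\ddot y+cy|\le r'|y|$ pointwise. In case (i), $|c-k^2|\ge r$ for all integers $k\ge1$. Expansion in a sine series gives $\|\ddot y+cy\|_{L^2}\ge r\|y\|_{L^2}$, so $y\equiv0$.

In case (ii), write $\lambda=e^{\mu\pi}$ and $y=e^{\mu t}z$. Then $z$ and $\dot z$ satisfy antiperiodic boundary conditions, and we expand $z$ in the functions $e^{ikt}$ with $k$ odd. The operator $z\mapsto e^{-\mu t}(\ddot y+cy)$ multiplies the $k$-th coefficient by $(\mu+ik)^2+c$. Since $c=5$ and $r=4$,
\[
|(\mu+ik)^2+c|=|\mu+i(k-\sqrt c)|\,|\mu+i(k+\sqrt c)|\ge|k^2-c|\ge r
\]
for odd $k$. Thus $r\|z\|_{L^2}\le r'\|z\|_{L^2}$, and $z\equiv0$.
\QED

Let $\mathcal M(E)$ be the space of continuous fibrewise injective linear maps $E\to E\oplus E$. It contains the \emph{rotation loop}
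\[
\theta\mapsto(\cos\theta\,I,\ \sin\theta\,I),\qquad 0\le\theta\le2\pi.
\]

\begin{proposition}\label{p-obstr}
Let $K$ be a family on $E$ which is free up to $\pi/\sqrt a$. Suppose that each $K(x,\cdot)$ is $(a,b)$-pinched on $[0,\pi/\sqrt a\,]$ for some scalar product on $E_x$.

(i) If $b\le4a$, then $I$ is homotopic to $-I$ through automorphisms of $E$.

(ii) If $b\le9a$, then the rotation loop is contractible in $\mathcal M(E)$.
\end{proposition}

\paragraph{\bf Proof.}
Rescaling time and enlarging $b$, we may assume that $a=1$ and that $b=4$ or $b=9$, respectively. Put $\omega=3/2$ in the first case and $\omega=2$ in the second. Let $P_s$ solve \eqref{eq-P} for
\[
K_s=(1-s)\omega^2I+sK,\qquad 0\le s\le1.
\]
Then $P_0(t)=\omega^{-1}\sin(\omega t)I$. Since $a<\omega^2<b$, Lemma \ref{lem-nonres} applies to $K_s$ for $s<1$. We use it in each fibre separately, so no continuity of the scalar products is needed.

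(i) The path $P_1(t)/t$, $0\le t\le\pi$, joins $I$ to $P_1(\pi)/\pi$ through automorphisms. By the lemma, the path $P_s(\pi)$ also consists of automorphisms. It joins $P_1(\pi)$ to $P_0(\pi)=-\frac23I$.

(ii) By uniqueness for \eqref{eq-J}, the formula $\Phi(s,t)=(\dot P_s(t),2P_s(t))$ defines a continuous map $[0,1]\times[0,\pi]\to\mathcal M(E)$. Its restriction to the side $s=0$ is the rotation loop. We claim that on the other three sides the segment from $\Phi(s,t)$ to $(I,0)$ lies in $\mathcal M(E)$. Otherwise there are $w\ne0$ and $\lambda>0$ with
\[
P_s(t)w=0,\qquad \dot P_s(t)w=-\lambda w.
\]
This is impossible for $t=0$ by \eqref{eq-P}, and for $s=1$, $t>0$ because $K$ is free up to $\pi$. For $t=\pi$, $s<1$ it is excluded by Lemma \ref{lem-nonres}(ii) applied to $y=P_sw$. Hence the three sides form a contractible loop, and the rotation loop is homotopic to it.
\QED

Next we evaluate both obstructions for tangent bundles of spheres.

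\begin{proposition}\label{p-spheres}
Let $m\ge2$.

(i) If $I$ is homotopic to $-I$ through automorphisms of $TS^m$, then $m=2$ or $m=6$.

(ii) If $m\equiv1\pmod4$, then the rotation loop is not contractible in $\mathcal M(TS^m)$.
\end{proposition}

The proof uses the following classical facts.
\begin{enumerate}
\item[(T1)] The clutching function of $TS^{m+1}$ sends $v\in S^m$ to the reflection in $v^\perp$ \cite[\S23]{St}. Only $S^1$, $S^3$ and $S^7$ are parallelizable \cite{BM,Ker}.
\item[(T2)] If $m\equiv1\pmod4$, then $S^m$ does not have two pointwise independent vector fields \cite[\S27]{St}.
\item[(T3)] For $k\ge3$ we have $\pi_{k+1}(S^k)=\Z_2$. Suspension preserves the generator $\eta$, and $Sq^2$ is nonzero on $H^k(S^k\cup_\eta e^{k+2};\Z_2)$ \cite[\S21]{St}, \cite[Chapter I]{SE}.
\item[(T4)] For $m\ge3$, the Stiefel manifold $V$ of $m$-frames in $\R^{2m}$ is $(m-1)$-connected. Its mod $2$ cohomology has generators $x_m,\dots,x_{2m-1}$, of the indicated degrees, with $Sq^2x_m=\binom m2x_{m+2}$. The inclusion $j\colon S^m\to V$ obtained by fixing $m-1$ vectors satisfies $j^*x_m\ne0$ \cite{Borel}, \cite[Chapter IV]{SE}.
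\end{enumerate}

\subsection{Proofs}
We first prove the topological statement and then deduce the existence of conjugate points.
\medskip

\paragraph{\bf Proof of Proposition \ref{p-spheres}.}
(i) The reflection in $v^\perp$ equals $I$ on $T_vS^m$ and $-1$ on $\R v$. A homotopy from $I$ to $-I$ on $TS^m$ therefore deforms the clutching function of $TS^{m+1}$ to a constant, and (T1) applies.

(ii) Here $m\ge5$. View $S^m$ as the unit sphere in $\C^{(m+1)/2}$. Then $TS^m=\R e\oplus\xi$, where $e(v)=iv$ and $\xi$ carries the complex structure $J$ given by multiplication by $i$. The bundle $\xi$ is trivial off a point $v_0$, so it has a continuous section $\sigma$ vanishing only at $v_0$. On a small sphere around $v_0$ we get a map $\sigma/|\sigma|\colon S^{m-1}\to S^{m-2}$. If this map were null-homotopic, we could remove the zero of $\sigma$, contrary to (T2). Hence it represents $\eta$.

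Injective linear maps $T_vS^m\to T_vS^m\oplus T_vS^m$ form a bundle over $S^m\times D^2$ whose fibre has the homotopy type of $V$. For $z=(z_1,z_2)$ in the unit disc $D^2$, put $h=1-|z|^2$ and define
\[
F(v,z)e=(z_1e+h\sigma,\ z_2e),\qquad F(v,z)w=(z_1w,\ z_2w+hJw)\quad\text{for } w\in\xi.
\]
On $\partial D^2$ this is the rotation loop. The restriction of $F$ to $\xi$ is everywhere injective. If $z\ne0$, then $Fe\notin\xi\oplus\xi$. If $z=0$, then $F\xi=0\oplus\xi$ and $Fe=(\sigma,0)$. Thus $F$ is injective except at the point $(v_0,0)$.

We compute the index of this singularity, an element of $\pi_{m+1}(V)$. Near $(v_0,0)$ we may deform $F|_\xi$ linearly to $w\mapsto(0,Jw)$, and deform $h$ to $1$ in $Fe$, without creating new singular points. In a local unitary frame of $\xi$, the images of the $m-1$ real basis vectors of $\xi$ are now constant. The remaining vector $(z_1e+\sigma(v),z_2e)$ is orthogonal to them and defines the double suspension of $\sigma/|\sigma|$. So the index is $j\circ\eta$.

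This class is nonzero. Otherwise $j$ would extend to $S^m\cup_\eta e^{m+2}$, and (T3) would give $Sq^2x_m\ne0$. This contradicts (T4), since $\binom m2$ is even.

Finally, $S^m\times D^2$ is obtained from $Y=(S^m\times\partial D^2)\cup(\{-v_0\}\times D^2)$ by attaching one cell, which contains $(v_0,0)$. Since the index is nonzero, $F|_Y$ does not extend to a section over $S^m\times D^2$. A contraction of the rotation loop would give a global section $F'$ equal to $F$ on $S^m\times\partial D^2$. As $\pi_2(V)=0$, the sections $F'|_Y$ and $F|_Y$ would be homotopic. Then $F|_Y$ would extend as well, a contradiction.
\QED

\paragraph{\bf Proof of Theorems \ref{thm1}(i) and \ref{thm2}(i).}
If a nontrivial solution vanishes at $0$ and at $t^*\le\pi/\sqrt a$, then $\int|\dot y|^2=\int\la Ky,y\ra\le b\int|y|^2$. Wirtinger's inequality gives $t^*\ge\pi/\sqrt b$. It remains to find a conjugate time in $(0,\pi/\sqrt a\,]$. Suppose there is none.

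In Theorem \ref{thm1}, apply Proposition \ref{p-obstr}(i) with $B$ a point. It joins $I$ to $-I$ in $GL(m,\R)$, which is impossible for odd $m$.

In Theorem \ref{thm2}, if $\nu(n)=1$ then $K=aI$ and $\pi/\sqrt a$ is a conjugate time. Otherwise apply Proposition \ref{p-obstr} to the radial curvature. If $\nu(n)=2$, its statement (i) contradicts Proposition \ref{p-spheres}(i). If $\nu(n)=3$, its statement (ii) contradicts Proposition \ref{p-spheres}(ii).
\QED

\section{Pinched systems without conjugate points}\label{s-constr}

In this section $E$ is a Euclidean bundle and pinching refers to its metric. We first reduce the problem to the construction of free families. These will be obtained from symmetric families in which the kernel at every conjugate time carries a complex structure.

\subsection{Smoothing and realization}

\begin{lemma}\label{lem-smooth}
Let $a<a'\le b'<b$ and $0<T\le\infty$. If $E$ carries an $(a',b')$-pinched family $K$ which is free up to $T$, then it carries a smooth $(a,b)$-pinched family which is free up to $T$ and equals a constant multiple of $I$ for small $t$.
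\end{lemma}

\paragraph{\bf Proof.}
Replace $K$ by $a'I$ for $t$ near $0$ and for $t<0$, mollify in $t$, and average over nearby points $x$ using orthonormal local frames and a partition of unity. By convexity this gives smooth $(a',b')$-pinched families, which approximate $K$ in the sense of Section \ref{ss-families}. This settles the case $T<\infty$.

For $T=\infty$, choose such families $K_j$, $j\ge0$, with $(P_j,\dot P_j)$ very close to $(P,\dot P)$ on $[0,j+1]$. Take a partition of unity $\chi_j(t)$ subordinate to the intervals $(j-1,j+1)$ and put $\tilde P=\sum\chi_jP_j$. Then
\[
\ddot{\tilde P}+\Big(\sum\chi_jK_j\Big)\tilde P=\sum\Big(\chi_jK_j(\tilde P-P_j)+2\dot\chi_j(\dot P_j-\dot P)+\ddot\chi_j(P_j-P)\Big).
\]
The right-hand side vanishes near $t=0$ and can be made as small as we wish on each $[j,j+1]$. So we can arrange that $\tilde P$ is invertible for $t>0$ and that $-\ddot{\tilde P}\tilde P^{-1}$ is $(a,b)$-pinched.
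\QED

\begin{lemma}\label{lem-real}
Let $K(v,t)\in\End(T_vS^m)$ be smooth, free up to $T\le\infty$, and equal to $\kappa I$ for small $t$, where $\kappa>0$. Then there is a complete torsion-free connection on $\R^{m+1}$ such that $\exp_0$ is the identity and the radial curvature at $0$ equals $K$ for $t\le T$.
\end{lemma}

\paragraph{\bf Proof.}
Put $\Gamma=P^{-1}\dot P$ and, if $T<\infty$, extend $\Gamma$ smoothly to all $t>0$. Let $\phi=\sin(\sqrt\kappa t)/\sqrt\kappa$. Choose a smooth function $f(t)\ge0$ equal to $\phi\dot\phi$ for small $t$ and to $0$ for $t\ge1$. In polar coordinates $(t,v)$ define
\[
\nabla_{\partial_t}\partial_t=0,\qquad \nabla_{\partial_t}Y=\nabla_Y\partial_t=\Gamma Y,\qquad \nabla_YZ=\nabla^S_YZ-f\la Y,Z\ra\partial_t,
\]
where $Y,Z$ are vector fields on $S^m$ and $\nabla^S$ is the round connection. This connection is torsion-free. Near the origin it is the Levi-Civita connection of the metric $dt^2+\phi^2\la\cdot,\cdot\ra$ of constant curvature, so it is smooth on $\R^{m+1}$.

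The rays from the origin are geodesics, and the fields $P^{-1}w$, $w\in T_vS^m$, are parallel along them. A field $Y$ independent of $t$ is a Jacobi field, and in the parallel frame it is represented by $PY$. Hence the radial curvature is $-\ddot PP^{-1}=K$ for $t\le T$.

Along a non-radial geodesic $(t(\lambda),v(\lambda))$ we have
\[
t''=f|v'|^2,\qquad \big|(\log|v'|)'\big|\le2\|\Gamma\|\,|t'|.
\]
The function $t$ is convex, and it is affine where $t\ge1$. So, at a finite end of the domain, $t$ tends monotonically to a finite limit. If the limit is $0$, the geodesic ends in the Riemannian region and extends. Otherwise the second relation bounds $|v'|$, the first then bounds $t'$, and again the geodesic extends.
\QED

\subsection{Chains of complex structures}\label{ss-chains}
Fix $\nu\in\{2,3\}$ and numbers $0<a'<1$, $b'>\nu^2$. We call a family \emph{admissible} if it is $(a',b')$-pinched. Any family uniformly close enough to a $(1,\nu^2)$-pinched one is admissible. Put
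\[
t_k=\frac{k\pi}\nu,\qquad \tau=\frac\pi{\nu-1},\qquad u=-\cot\frac\pi\nu.
\]

The \emph{state} of a family at time $t$ is the subspace $\Lambda(t)=\{(P(t)w,\dot P(t)w)\}$ of $E\oplus E$. A time $t>0$ is conjugate exactly when $\Lambda(t)$ meets $0\oplus E$ nontrivially. If we change $K$ on an interval without changing the state at its right end, then all later states and conjugate times stay the same.

\begin{definition}
A \emph{partial complex structure} is a continuous skew-symmetric field $J\in\End(E)$ with $J^3=-J$. It is a complex structure on the orthogonal complement of $Z=\ker J$. We denote by $\Pi=I+J^2$ the orthogonal projection onto $Z$ and put
\[
\Lambda_J=\{(\Pi w,\ (I-\Pi)w+u\Pi w):\ w\in E\}.
\]
A \emph{chain} is a sequence $\JJ=(J_1,J_2,\dots)$ of partial complex structures whose kernels satisfy $Z_k\perp Z_{k+1}$ for all $k$.
\end{definition}

To a chain we assign the symmetric family
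\[
K^0_\JJ(t)=\nu^2I-(\nu^2-1)\sum_{k\ge1}\mathbf 1_{\Delta_k}(t)\,\Pi_k,\qquad \Delta_k=(t_{k+1}-\tau,\ t_{k+1}).
\]
Only consecutive intervals $\Delta_k$ overlap, so all eigenvalues of $K^0_\JJ$ equal $1$ or $\nu^2$.

\begin{lemma}\label{lem-chain}
The family $K^0_\JJ$ has no conjugate times other than $t_1,t_2,\dots$, and $\Lambda(t_k)=\Lambda_{J_k}$.
\end{lemma}

\paragraph{\bf Proof.}
We use induction on $k$, with $Z_0=0$ and $\Lambda(0)=0\oplus E$. Split $E$ orthogonally as $Z_k\oplus Z_{k+1}\oplus G$. The state at $t_k$ splits accordingly, and on $(t_k,t_{k+1})$ the curvature is scalar on each summand.

The relevant scalar solution is $\sin(t_{k+1}-t)$ on $Z_k$ and $\sin\nu(t-t_k)$ on $G$. On $Z_{k+1}$ it is $\sin(t_{k+2}-t)$ if $\nu=2$. If $\nu=3$, it is $\sin3(t-t_k)$ until its maximum at $t_k+\pi/6$, and $\sin(t_{k+2}-t)$ afterwards. All these functions are positive on $(t_k,t_{k+1})$. At $t_{k+1}$ those on $Z_k$ and $G$ vanish, while the one on $Z_{k+1}$ has logarithmic derivative $u$.
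\QED

The next lemma is a version of the perturbation in \cite[Example 5.4]{JK} which is localized in time. Given $\delta>0$, we fix a smooth function $0\le\chi\le1$ supported in $(-\delta,\delta)$ and equal to $1$ on $[-\delta/2,\delta/2]$.

\begin{lemma}\label{lem-remove}
There are constants $0<\delta<\pi/12$ and $C$ with the following property. Suppose that $\|K\|\le10$ and $\Lambda(t^*)=\Lambda_J$, where $t^*>\delta$. Let $A,Q$ be the matrix solutions of \eqref{eq-J} with
\[
A(t^*)=\Pi,\quad \dot A(t^*)=I-\Pi+u\Pi,\qquad Q(t^*)=J,\quad\dot Q(t^*)=0.
\]
Then, for $0<\e\le1$ and $|t-t^*|\le\delta$, the operator $\tilde A=A+\e\chi(t-t^*)Q$ is invertible and $\tilde K=-\ddot{\tilde A}\tilde A^{-1}$ satisfies $\|\tilde K-K\|\le C\e$.
\end{lemma}

\paragraph{\bf Proof.}
With $h=t-t^*$ we have
\[
\tilde A=(1+uh)\Pi+h(I-\Pi)+\e\chi J+O(h^2),
\]
with an absolute constant in the error term. The singular values of the main part are $1+uh$ and $(h^2+\e^2\chi^2)^{1/2}$. Hence $\tilde A(t^*)$ is invertible and, if $\delta$ is small, $\|\tilde A^{-1}\|\le2/|h|$ for $0<|h|\le\delta$. It remains to note that $\tilde K-K=-\e(2\dot\chi\dot Q+\ddot\chi Q)\tilde A^{-1}$ vanishes for $|h|\le\delta/2$.
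\QED

The states of $K$ are the images of $(A,\dot A)$, and $\tilde A=A$ near $t^*\pm\delta$. Replacing $K$ by $\tilde K$ on $[t^*-\delta,t^*+\delta]$ therefore leaves no conjugate time in this interval and changes no state outside it. We call this operation \emph{removal of $t^*$ by $J$}. It is continuous in $(K,J,t^*)$, with the $L^1$ topology on curvatures.

We fix a sufficiently small $\e>0$, depending only on $a'$ and $b'$. Let $K_\JJ$ be obtained from $K^0_\JJ$ by removing every $t_k$ by $J_k$. This is an admissible free family.

\subsection{Deformations of chains}
The bundle $TS^m$ need not carry a chain, so we shall glue families defined over two discs. Write $K\simeq K'$ if $K$ and $K'$ are the ends of an admissible free family over $B\times[0,1]$.

\begin{proposition}\label{p-deform}
(i) If $\nu=2$ and all terms of the chains $\JJ$ and $\JJ'$ are invertible, then $K_\JJ\simeq K_{\JJ'}$.

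(ii) If $\nu=3$, then $K_{(J_1,J_2,J_3,\dots)}\simeq K_{(J_2,J_3,\dots)}$ for every chain.
\end{proposition}

\paragraph{\bf Proof.}
Both statements rest on a deformation which erases one term of the chain. We describe it for $J_1$.

In both cases the equation on $(0,\tau)$ splits along $Z_1\oplus Z_1^\perp$, and $K^0_\JJ=\nu^2I$ on $Z_1^\perp$. Regard $Z_1^\perp$ as a complex bundle, with $i$ acting as $J_1$. The removal of $t_1$ affects only this summand. After the removal, its solutions vanishing at $t=0$ are $y_0(t)w$, $w\in Z_1^\perp$, where
\[
y_0(t)=\nu^{-1}\sin\nu h+i\e\chi(h)\cos\nu h,\qquad h=t-t_1.
\]
Note that $\operatorname{Im}y_0\ge0$. For $0\le s\le1$ put
\[
y_s(t)=(1-s)y_0(t)+is\sin t.
\]
This function has no zeros in $(0,\tau)$, since its imaginary part is positive there when $s>0$. On this interval we replace the curvature on $Z_1^\perp$ by the complex scalar $-\ddot y_s/y_s$.

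To check the pinching, let $\kappa=(\nu^2(1-s)y_0+is\sin t)/y_s$. Then
\[
\operatorname{Re}\Big((\kappa-1)y_s\cdot\overline{(\nu^2-\kappa)y_s}\Big)=(\nu^2-1)^2s(1-s)\sin t\,\operatorname{Im}y_0\ge0,
\]
so $\kappa$ is $(1,\nu^2)$-pinched by \eqref{eq-pinch}. The function $-\ddot y_s/y_s$ differs from $\kappa$ only where $\delta/2\le|h|\le\delta$. There $|y_s|$ has a positive lower bound independent of $s$ and $\e$, so the difference is $O(\e)$. For small $\e$ the new curvature is thus admissible and bounded by $10$. By dominated convergence it is $L^1$-continuous in $s$.

We have $y_s(0)=0$ and $\dot y_s(0)\ne0$. At the other end, $y_s(\tau)=0$ if $\nu=2$, and $\dot y_s(\tau)=0$ if $\nu=3$. So the state at $\tau$ does not depend on $s$, and for each $s$ we can remove the later conjugate times as before. At $s=1$, prior to these removals, the curvature on $Z_1^\perp$ equals $I$ throughout $(0,\tau)$.

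(i) Here $Z_k=0$ and $\Lambda(t_k)=0\oplus E$ for all $k$. The same deformation therefore erases $J_k$ on $(t_{k-1},t_{k+1})$, for any $k$. Perform it for all odd $k$ at once, and remove the times $t_k$ with even $k$ by $J_k$. The resulting family at $s=1$ does not depend on the odd terms of the chain. So these terms can be replaced by those of $\JJ'$. The even terms are then replaced in the same way.

(ii) After erasing $J_1$ we have to shorten the initial interval from $[0,2\pi/3]$ to $[0,\pi/3]$. Split $E$ orthogonally as $Z_1\oplus Z_2\oplus G$. For $1\le\omega\le3$ put $l=\pi/(2\omega)$, and prescribe the following scalar curvatures on $[0,l+\pi/6]$:
\[
\begin{array}{lll}
\text{on } Z_1: & 9\ \text{ for time } \pi/6, & \text{then } \omega^2 \text{ for time } l;\\
\text{on } G: & \omega^2 \text{ for time } l, & \text{then } 9 \text{ for time } \pi/6;\\
\text{on } Z_2: & \omega^2 \text{ for time } l, & \text{then } 1 \text{ for time } \pi/6.
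\end{array}
\]
In each row the solution starting from zero reaches its first maximum at the switching time. In the first two rows its next zero is at $l+\pi/6$. In the last row it stays positive and ends with logarithmic derivative $-\tan(\pi/6)=u$. Hence the first conjugate time is not earlier than $l+\pi/6$, and the state at that time is $\Lambda_{J_2}$.

Continue with the translate of $K^0_\JJ|_{[t_2,\infty)}$, and remove the conjugate times by $J_2,J_3,\dots$. For $\omega=1$ we get the family obtained by erasing $J_1$. For $\omega=3$ we get $K_{(J_2,J_3,\dots)}$.
\QED

\subsection{Proof of Theorems \ref{thm1}(ii) and \ref{thm2}(ii)}
By Section \ref{ss-pairs} and Lemmas \ref{lem-smooth} and \ref{lem-real}, it suffices to find $(a',b')$-pinched families, with $a<a'\le b'<b$, which are free up to the required time. For Theorem \ref{thm1} the bundle is $\R^m$ over a point. For Theorem \ref{thm2} it is $TS^m$, where $m=n-1$.

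\smallskip
\emph{Case 1: $E=\R^m$ with $m$ even, or $E=TS^2$, or $E=TS^6$, and $b>a$.} These bundles have an orthogonal complex structure $J$, given on the spheres by the cross products of $\R^3$ and $\R^7$. As in \cite[Example 5.4]{JK}, take $K=cI+\frac r2J$. In complex notation $P=\omega^{-1}\sin\omega t$ with $\omega^2=c+ir/2$. Since $\omega$ is not real, the family is free.

\smallskip
In the remaining cases $b>\nu^2a$ with $\nu=2$ or $\nu=3$. After rescaling time we can choose $a<a'<1$ and $\nu^2<b'<b$, and use Section \ref{ss-chains}.

For odd $m$ both bundles have the form $\R e\oplus\xi$, where $\xi$ has an orthogonal complex structure $J$, which we extend by $Je=0$. Given a unit section $e'$ of $\xi$, let $R$ map $e$ to $e'$ and $e'$ to $-e$, and vanish on the orthogonal complement of these vectors. Its kernel is orthogonal to $\ker J=\R e$. Thus
\[
\JJ(e')=(R,J,R,J,\dots)
\]
is a chain over the domain of $e'$.

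We also decompose $S^m$ into two discs $D_\pm$ and a band $S^{m-1}\times[0,1]$ between them. Over the band we identify $TS^m$, together with $e$ and $J$ if $m$ is odd, with a pull-back from $S^{m-1}$.

\smallskip
\emph{Case 2: $E=\R^m$ with $m\ge3$ odd, or $E=TS^m$ with $m\equiv3\pmod4$, and $\nu=2$.} A global section $e'$ exists. On the sphere we take $e(v)=iv$ and $e'(v)=jv$, using quaternions. The family $K_{\JJ(e')}$ is admissible and free.

\smallskip
\emph{Case 3: $E=TS^m$ with $m$ even, and $\nu=2$.} Choose orthogonal complex structures $J_\pm$ over $D_\pm$ and use the families of the constant chains $(J_\pm,J_\pm,\dots)$ there. Proposition \ref{p-deform}(i), with $B=S^{m-1}$, joins them across the band. We get an admissible free family on $TS^m$.

\smallskip
\emph{Case 4: $E=TS^m$ with $m\equiv1\pmod4$, $m\ge5$, and $\nu=3$.} Choose unit sections $e_\pm$ of $\xi$ over $D_\pm$ and use the families $K_{\JJ(e_\pm)}$ there. Given $T<\infty$, choose $k$ with $t_{2k}-\delta>T$. Over $S^{m-1}$, let $\JJ'$ consist of the first $2k$ terms of $\JJ(e_+)$ followed by $\JJ(e_-)$. This is a chain, and $2k$ applications of Proposition \ref{p-deform}(ii) give $K_{\JJ'}\simeq K_{\JJ(e_-)}$. Moreover, $K_{\JJ'}=K_{\JJ(e_+)}$ for $t\le T$. Placing this homotopy over the band, we get an admissible family on $TS^m$ for $t\le T$, and it is free up to $T$.
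\QED

\begin{remark}
The homotopy in Case 4 depends on $T$. We do not know whether, for $n\equiv2\pmod4$ and every $b>9a$, the pinching in Theorem \ref{thm2}(ii) can be kept on all of $[0,\infty)$. This does not affect the optimality of $1/9$ in statement (i). In all cases we make no claim about the curvature along geodesics which miss the origin.
\end{remark}

\section{Special cases}\label{s-examples}

\begin{example}{\bf Non-potential forces.}
Consider the oscillator $\ddot x=-(I+A(t))x$ in $\R^m$, where $A(t)$ is skew-symmetric. For $m=2$ and constant $A\ne0$ it has no conjugate times. The left-hand side of \eqref{eq-pinch} equals
\[
(1-a)(b-1)|w|^2-|Aw|^2.
\]
If $\|A(t)\|\le3/4$, the curvature is therefore $(5/8,5/2)$-pinched. For odd $m$, Theorem \ref{thm1} gives a conjugate time not exceeding $\pi\sqrt{8/5}$, however $A$ varies with time.

If $\|A\|\le4/3$, the curvature is $(5/9,5)$-pinched. By Theorem \ref{thm2}, a spray in dimension $n\equiv2\pmod4$ whose radial curvature has this form on $[0,3\pi/\sqrt5\,]$ has a conjugate time in this interval on some $\gamma_v$.
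\end{example}

\begin{example}{\bf Constant directional curvature.}
Some bound on the skew-symmetric part of $K$ is necessary. Let $E$ be any Euclidean bundle of rank at least $2$ over a compact manifold. We construct a smooth $K(x,t)$ with no conjugate times and with all directional curvatures equal to $1$.

Using a partition of unity, choose smooth skew-symmetric fields $W_1,\dots,W_l$ with $\sum W_j^TW_j\ge2I$. Let $\phi_j$ be smooth $1$-periodic functions with disjoint supports, vanishing near $0$ and satisfying $\int_0^1\phi_j^2=1$. Put $W(t)=\sum\phi_j(t/\e)W_j$. For small $\e$ we have $W^TW=\sum W_j^TW_j+\dot H$, with $H$ symmetric and $\|H\|\le1/2$.

The symmetric operator $K_1=I-W^TW$ has no conjugate times. Indeed, for a nonzero $y$ vanishing at the ends of an interval,
\[
\int\big(|\dot y|^2-\la K_1y,y\ra\big)\ge\int\big(|\dot y|^2+|y|^2-2\la Hy,\dot y\ra\big)>0.
\]
Hence $U=\dot P_1P_1^{-1}$ is defined and symmetric for $t>0$, and $\dot U+U^2+K_1=0$. Let $P$ solve $\dot P=(U+W)P$, with $P=P_1$ for small $t$. Then $P$ is invertible for $t>0$ and satisfies \eqref{eq-P} with
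\[
K=I-(\dot W+UW+WU).
\]
The term in parentheses is skew-symmetric, as required. By Lemma \ref{lem-real}, every $\R^n$ with $n\ge3$ has a complete torsion-free connection for which $\exp_0$ is a diffeomorphism and all radial directional curvatures at $0$ equal $1$.
\end{example}

\end{document}
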